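# How Many Examples Does a Gradient Determine? Sharp Thresholds for Data Reconstruction and Forging

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks try to recover training examples from a released gradient or model. One unknown example can be recovered in closed form, but the largest number that the release determines has remained unknown, even for softmax regression. We find this number by studying uniqueness in the gradient canceling equation of model-targeted data poisoning. For softmax regression with $c$ classes and $d$ features, the threshold is $\tau=(c-1)(d+1)/d$. Almost every batch of fewer than $\tau$ examples is determined by its summed gradient, labels included. Almost every batch of more than $\tau$ examples has an exact forgery that shares no input with it. The same threshold governs an informed adversary who sees only the trained model. For deep sigmoid and tanh networks, the largest identifiable batch size equals the width of the first layer when that layer is narrower than the input. For sufficiently wide networks with at least two hidden layers and $P$ parameters, the threshold is $P/d$.

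## 1 Introduction

Gradients and trained models carry information about individual training examples. Attacks in federated learning recover inputs by matching a released gradient (Zhu et al., 2019; Geiping et al., 2020), and related attacks work from the final parameters (Balle et al., 2022; Haim et al., 2022). Data forging has the opposite goal. It seeks a different batch with the same gradient, so that the use of the original batch can be denied (Thudi et al., 2022).

Both lines of work depend on one question: **up to what batch size does a gradient determine its batch?** When an attack fails on a large batch, we cannot tell whether its optimizer is weak or the information is gone. Counting equations and unknowns suggests an answer. However, the count is wrong for least squares (Example 1), and it says nothing about distant solutions or different labels.

Our starting point is an idea of Lu et al. (2023). They showed that a poisoner can make a target parameter stationary exactly when the added gradients cancel the clean gradient, and they derived a threshold for the *existence* of such data. The missing examples in a reconstruction attack solve the same equation. We derive the threshold for *uniqueness*.

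Our contributions are the following:

- For softmax regression, we prove an all-or-nothing transition at $\tau=(c-1)(d+1)/d$, for all $c\ge2$ and $d\ge1$. Uniqueness is global and needs neither known labels nor a prior on the inputs.
- For deep sigmoid and tanh networks, we find the exact threshold when the first layer is narrower than the input, and when there are two or more sufficiently wide hidden layers.
- We extend the exact reconstruction guarantee of Balle et al. (2022) for trained softmax models from one unknown example to any number below $\tau$, and show that it fails above $\tau$.

## 2 Background

A single input can be read off the gradient of a fully connected layer with a bias (Geiping et al., 2020). Similarly, an adversary who knows all training examples but one can recover the last from a generalized linear model (Balle et al., 2022).

For batches, Wang et al. (2023) use tensor decomposition to recover linearly independent inputs from a sufficiently wide network. Dimitrov et al. (2024) combine low rank with ReLU sparsity, for batches no larger than either dimension of a layer. These works give algorithms, but do not locate the point where recovery becomes impossible. Zhu and Blaschko (2021) estimate the risk of recovery by counting constraints. Iurada et al. (2025) prove approximate reconstruction for random features when the number of parameters greatly exceeds the number of unknown input coordinates.

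On the forging side, Baluta et al. (2023) test whether a gradient can be reproduced from a given finite dataset. Suliman et al. (2025) ask when two distinct batches have the same gradient. They construct collisions with real-valued inputs and labels, and identify one-hot labels and valid pixel values as the obstacles. Refael et al. (2025) construct alternative datasets satisfying the KKT conditions of a trained network.

To our knowledge, none of the thresholds in Table 1 was known for more than two classes or for networks.

**Table 1.** Our results for a generic batch of size $k$. Here $m_1$ is the width of the first hidden layer and $P$ is the number of parameters.

| Model | Identifiable | Forgeable |
|---|---|---|
| Softmax regression | $k<(c-1)(d+1)/d$ | $k>(c-1)(d+1)/d$ |
| Network with $m_1<d$ | $k\le m_1$ | $k>m_1$ |
| Wide deep network | $k<P/d$ | $k>P/d$ |

**Connection with Algebraic Geometry:** Uniqueness of tensor decompositions is studied by comparing tangent spaces, following Terracini (see Chiantini and Ottaviani, 2012). The ranks involved are computed by specialization (Alexander and Hirschowitz, 1995). We borrow both ideas. Our gradients are not algebraic in the inputs, so we pass from local to global uniqueness through the argument of Ax (1971) for the functional Schanuel conjecture.

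## 3 Theoretical Results

This section defines identifiability and states the thresholds. All proofs are in Appendix A.

**Notation and Preliminaries.** Inputs lie in $\mathbb R^d$ and labels in $\{0,\dots,c-1\}$. Class $0$ has logit zero. We write $e_1,e_2,\dots$ for standard basis vectors and set $e_0=0$. A network of depth $L$ has widths $m_0=d,m_1,\dots,m_L=c-1$ and parameters $\theta=(W_l,b_l)_{l\le L}\in\mathbb R^P$. It computes

$$t^0=x,\qquad z^l=W_l^\top t^{l-1}+b_l,\qquad t^l=\sigma(z^l)\ \ (l<L),\qquad p_a=\frac{e^{z^L_a}}{1+\sum_{a'}e^{z^L_{a'}}},\tag{1}$$

where $\sigma$ is the logistic sigmoid. Softmax regression is the case $L=1$.

Write $u\otimes v=uv^\top$, let $\odot$ be the entrywise product, and put $s^l=t^l\odot(1-t^l)$. The gradient $g$ of the cross-entropy loss is given by

$$r^L=p-e_y,\qquad r^l=s^l\odot(W_{l+1}r^{l+1}),\qquad g(x,y)=\big(t^{l-1}\otimes r^l,\ r^l\big)_{l\le L}.\tag{2}$$

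For a batch $X=(x_1,\dots,x_k)$ with labels $Y=(y_1,\dots,y_k)$, define

$$G(X,Y)=\sum_{i=1}^k g(x_i,y_i),\qquad \tau=P/d.$$

Using $c$ free logits adds no information, because the extra gradient column is minus the sum of the others. Replacing $\sigma$ by $\tanh$ is an invertible linear change of parameters. Our results therefore cover both variants.

### 3.1 Batch Identifiability

**Definition 1.** Fix $\theta$. A batch $(X,Y)$ is *identifiable* if every batch of the same size with the same summed gradient is a reordering of it. It is *forgeable* if every neighborhood of $X$ contains some $X'\ne X$ with $G(X',Y)=G(X,Y)$. It is *fully forgeable* if $X'$ can always be chosen to share no input with $X$.

A property holds *generically* if it holds for every $Y$ and Lebesgue-almost every $X$. It then holds with probability one whenever the inputs have a joint density given the labels.

Both notions are strong. Identifiability excludes competitors with arbitrary inputs and arbitrary class labels. A forgery keeps the one-hot labels and stays within any open input domain containing the batch.

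**Example 1 (Least squares).** Fit a linear model to one-hot targets with the square loss. The gradient depends on the inputs of a class only through $\sum x_i$ and $\sum x_i\otimes x_i$. Arrange three distinct inputs of one class as the columns of a matrix, and multiply on the right by a rotation about $(1,1,1)$. Both sums are preserved. These three examples are thus forgeable, however much the number of equations exceeds the number of unknowns.

### 3.2 Softmax Regression

Cross-entropy behaves very differently:

**Theorem 1 (Softmax regression).** *Let $L=1$, so that $\tau=(c-1)(d+1)/d$. For almost every weight matrix $W$ and every bias $b$:*

1. *If $k<\tau$, batches of size $k$ are generically identifiable.*
2. *If $k>\tau$, they are generically fully forgeable, and the nearby solutions form a manifold of dimension $kd-P$.*
3. *If $k=\tau$, a generic batch is an isolated solution.*

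The third case occurs only when $d$ divides $c-1$.

**Example 2 (Few and many classes).** If $d\ge c$, the largest generically identifiable batch has exactly $c-1$ examples. A ten-class linear probe on $512$ features determines nine examples, while in a batch of ten every example can be replaced. With $d=768$ and $c=50{,}257$, the largest such batch has $50{,}321$ examples. This is far beyond the range $k\le d$ in which the gradient reveals the span of the inputs.

Genericity is necessary. If $d\ge c$ and two examples have the same label and logits, we can move them by $v$ and $-v$ for any $v\in\ker W^\top$.

The uniqueness proof has three steps. First, if a set of batches of positive measure had competitors, some competitor would depend analytically on the batch. Second, Ax's argument and a rank computation force the competitor's logits to be rational linear combinations of the true logits, up to constants. Third, the only such substitutions that preserve a sum of softmax functions are reorderings.

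### 3.3 Neural Networks

The same method applies to hidden layers.

**Theorem 2 (First layer).** *Let $L\ge2$, with arbitrary widths. For almost every $\theta$, batches of size $k\le m_1$ are generically identifiable. If $m_1<d$, batches of size $k>m_1$ are generically fully forgeable.*

A network with $784$ inputs and $256$ first-layer units thus determines batches of up to exactly $256$ examples, whatever the later widths. The forgery moves inputs while holding their preactivations fixed, a device that Lu et al. (2023) use to build poisoning distributions. Wide networks do not admit such moves.

**Theorem 3 (Wide networks).** *Let $L\ge3$, and let all hidden layers have width $w\ge 4d(dL+c)$. For almost every $\theta$, batches of size $k<\tau$ are generically identifiable, and batches of size $k>\tau$ are generically forgeable.*

*If we assume only $w\ge2d$, generic identifiability still holds for $k\le(L-2)(\lfloor w/d\rfloor-1)(w-1)$.*

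The last bound is $(1-O((d+c)/w))\tau$. The threshold is therefore asymptotically $P/d$ as soon as $w\gg d+c$.

## 4 Reconstruction by Gradient Canceling

Suppose now that only a trained softmax model is released. It minimizes the total cross-entropy on $n$ examples plus a regularizer $\rho$, which is a positive definite quadratic form in $W$ plus one in $b$. The adversary knows $\rho$, $n$, and all but the first $k$ examples.

By strict convexity, a candidate batch $(X',Y')$ produces the released parameter $\theta$ if and only if

$$G(X',Y')=-\nabla\rho(\theta)-\sum_{i>k}g(x_i,y_i).\tag{3}$$

This is the canceling equation of Koh et al. (2022) and Lu et al. (2023), with the released model as its target. Theorem 1 does not apply immediately, because $\theta$ now depends on the unknown batch. The threshold nevertheless remains the same.

**Theorem 4 (Informed adversary).** *Fix any labels for which each class has at least $c$ known examples. For almost every $(x_1,\dots,x_n)$, the following holds. If $k<\tau$, the unknown batch is the only solution of (3), up to order. If $k>\tau$, it can be replaced by an arbitrarily close batch that shares no input with it and yields exactly the same trained model.*

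Given an observed or computed gradient $\widehat G$ and a compact input domain $\mathcal X$, the adversary solves

$$\min_{X'\in\mathcal X^k,\ Y'}\ \|G(X',Y')-\widehat G\|.\tag{4}$$

**Corollary 1 (Stability).** *In each identifiable regime above, almost every batch in $\mathcal X^k$ has a constant $\Gamma<\infty$ with the following property. If $\|\widehat G-G(X,Y)\|\le\varepsilon$, every global minimizer of (4) satisfies, after reordering,*

$$\sum_i\big(\|x_i'-x_i\|+\mathbf 1[y_i'\ne y_i]\big)\le\Gamma\varepsilon.$$

The constant depends on the batch, the model and the domain.

## 5 Conclusion and Future Work

We determined the batch size at which a gradient stops identifying its examples, for softmax regression and for two regimes of deep networks. Below the threshold, a failure to invert an exact gradient is a failure of computation. Above it, no amount of computation singles out the batch without further information.

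Our results concern real-valued inputs and are information-theoretic. We give neither an efficient algorithm for (4) nor a uniform bound on $\Gamma$. Global uniqueness at the single value $k=\tau$ remains open, as do the exact thresholds for the remaining architectures, including ReLU networks.

## Appendix A. Proofs

We often use that a nonzero analytic function on a connected open set vanishes only on a null set. In particular, finitely many polynomial nonvanishing conditions can be met together if each can be met alone.

### A.1 Linearization and derivations

Let $\nu=m_1+\dots+m_L$, and let $z=(z^1,\dots,z^L)\in\mathbb R^\nu$ collect the preactivations. A *state* of an example is a tuple $(x,t^1,\dots,t^{L-1},p)$ of arbitrary real vectors of the appropriate sizes. It need not satisfy (1). Equation (2) defines $r^l$ and $g$ as polynomials in the state and the weights.

Put $J(p)=\operatorname{diag}(p)-p\otimes p$. For $\delta\in\mathbb R^d$ and $\beta\in\mathbb R^\nu$, define

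$$\begin{aligned}
&\dot t^0=\delta,\qquad \dot z^l=W_l^\top\dot t^{l-1}+\beta^l,\qquad \dot t^l=s^l\odot\dot z^l,\\
&\dot r^L=J(p)\dot z^L,\qquad \dot r^l=s^l\odot(W_{l+1}\dot r^{l+1})+(1-2t^l)\odot\dot z^l\odot r^l,\\
&\dot g(\delta,\beta)=\big(\dot t^{l-1}\otimes r^l+t^{l-1}\otimes\dot r^l,\ \dot r^l\big)_{l\le L}.
\end{aligned}\tag{A.1}$$

At a state satisfying (1), this is the derivative of $g$ when the input moves by $\delta$ and the biases move by $\beta$. The Jacobian of $G$ in $X$ is therefore $D:(\delta_i)\mapsto\sum_i\dot g_i(\delta_i,0)$.

Let $U\subset\mathbb R^{kd}$ be open and connected, and let $K$ be the fraction field of the real analytic functions on $U$. A *derivation* is an $\mathbb R$-linear map $\partial:K\to K$ satisfying the product rule. It need not obey the chain rule for the exponential. For analytic $h$, we measure the failure by

$$\omega_\partial(h)=e^{-h}\,\partial e^h-\partial h.$$

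This map is $\mathbb Q$-linear in $h$ and vanishes on real constants. The activations are rational functions of $e^z$. Induction over the layers therefore gives, for any analytic input $x:U\to\mathbb R^d$ with preactivations $z$,

$$\partial g(x,y)=\dot g\big(\partial x,\ \omega_\partial(z)\big),\qquad\text{with }\dot z=e^{-z}\odot\partial e^z.\tag{A.2}$$

Call functions *independent* if no nontrivial rational linear combination of them is constant. The next lemma is the core of Ax's (1971) proof, which we reproduce in the form we need.

**Lemma 1 (Ax).** *If $h_1,\dots,h_q$ are independent analytic functions on $U$, then the values $\omega_\partial(h_1),\dots,\omega_\partial(h_q)\in K$ can be prescribed arbitrarily.*

*Proof.* Derivations are the $K$-linear functionals on the space $\Omega_{K/\mathbb R}$ of Kähler differentials. We use two facts from Rosenlicht (1976, Propositions 2 and 4):

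- Each derivation $\partial$ induces an additive operator on $\Omega_{K/\mathbb R}$ sending $f\,du$ to $(\partial f)\,du+f\,d(\partial u)$.
- If $\gamma_j\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum_j\gamma_j\,du_j/u_j+dv=0$, then every $u_j$ is algebraic over $\mathbb R$.

It suffices to show that the forms $\omega_a=e^{-h_a}de^{h_a}-dh_a$ are linearly independent over $K$. Otherwise, take a shortest relation $\sum f_a\omega_a=0$, with one coefficient equal to $1$. The operator induced by an ordinary partial derivative annihilates each $\omega_a$. Applying it to the relation gives a shorter one, which must be trivial. Hence every $f_a$ is a real constant.

Write $f_a=\sum_j n_{aj}\gamma_j$, with integers $n_{aj}$ and $\mathbb Q$-linearly independent $\gamma_j$. By the second fact, each $\exp(\sum_a n_{aj}h_a)$ is algebraic over $\mathbb R$, and hence constant. Independence forces every $n_{aj}$ to vanish, a contradiction. ∎

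Call $\theta$ *admissible* if the $\nu$ coordinates of $z$ are independent as functions of $x$.

**Lemma 2.** *(a) Almost every $\theta$ is admissible. This remains true within any coordinate subspace that leaves the first row of every $W_l$ free. For $L=1$, admissibility depends only on $W$.*

*(b) If $\theta$ is admissible, the coordinates of $(x_i,e^{z_i})_{i\le k}$ are algebraically independent over $\mathbb R$, as functions of $X$. So are the coordinates of the $k$ states given by (1).*

*Proof.* (a) Fix a nonzero $\beta\in\mathbb Q^\nu$ whose last nonzero layer is $l$. By analyticity and countability, it suffices to find one $\theta$ for which $\beta\cdot z$ is nonconstant. Taking every $W_j=e_1\otimes e_1$ makes $t_1^{l-1}$ nonconstant. Adding $e_1\otimes\beta^l$ to $W_l$ adds $\|\beta^l\|^2t_1^{l-1}$ to $\beta\cdot z$. One of these two choices works.

(b) Each $z_i$ depends only on $x_i$, so all $k\nu$ preactivations are independent. By Lemma 1, we can prescribe every $\omega_\partial(z_i)$. Adding a $K$-linear combination of ordinary partial derivatives prescribes $\partial X$ without changing $\omega_\partial$. The first line of (A.1) is triangular, so we can prescribe $\partial X$ and all $\partial e^{z_i}$ simultaneously.

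If a nonzero polynomial of least degree vanished on these functions, all its partial derivatives would therefore vanish on them too. This is impossible. Finally, the activations and the exponentials $e^z$ are rational functions of each other. ∎

Thus, for admissible $\theta$, a minor that is nonzero at *some* states is nonzero at the actual states of almost every batch.

### A.2 Rigidity of softmax sums

For $m=1$, the next lemma is a form of the classical independence of sigmoid units (Sussmann, 1992).

**Lemma 3.** *Let $p:\mathbb R^m\to\mathbb R^m$ be the softmax in (1), and let $\gamma_1,\dots,\gamma_q$ be nonzero reals. Let $(u_j)$ and $(u_j')$ be surjective affine maps from a Euclidean space $V$ onto $(\mathbb R^m)^q$. Suppose that $\sum_j\gamma_j(p(u_j)-p(u_j'))$ is constant. Then there is a permutation $\pi$ with $|\gamma_j|=|\gamma_{\pi(j)}|$ for all $j$, and with $u_j'=u_{\pi(j)}$ whenever $\gamma_j=\gamma_{\pi(j)}$.*

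*Proof.* We first show that if the mixed derivative of $p$ in directions $\xi,\zeta$ vanishes everywhere, then $\xi=0$ or $\zeta=0$. Include class $0$, with $\xi_0=\zeta_0=0$. The mixed derivative of $p_a$ is

$$p_a\big[(\xi_a-\mathbb E_p\xi)(\zeta_a-\mathbb E_p\zeta)-\operatorname{Cov}_p(\xi,\zeta)\big].$$

Divide by $p_a$ and let $p$ concentrate on class $b$. This gives $(\xi_a-\xi_b)(\zeta_a-\zeta_b)=0$ for all $a,b$. If $\xi_a\ne0$ and $\zeta_b\ne0$, the pairs $(a,0)$ and $(b,0)$ give $\zeta_a=\xi_b=0$. The pair $(a,b)$ then gives a contradiction.

Let $A_j,A_j'$ be the linear parts of $u_j,u_j'$, and set $V_i=\bigcap_{j\ne i}\ker A_j$. Differentiate the assumed identity along some $v\in V_i$ and some $v'\in\ker A_i$. All unprimed terms vanish. The $u_j'$ vary independently, and the second derivatives of $p$ tend to zero as all logits tend to $-\infty$. So each primed term vanishes identically, and $A_j'v=0$ or $A_j'v'=0$. Hence $A_j'$ vanishes on $V_i$ or on $\ker A_i$.

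The spaces $V_i$ span $V$, and $A_j'\ne0$. Therefore $A_j'$ vanishes on $\ker A_{\pi(j)}$ for some index $\pi(j)$, so $u_j'$ is an affine function of $u_{\pi(j)}$. Surjectivity makes $\pi$ a permutation.

Separating variables shows that each $\gamma_jp(u_j')-\gamma_{\pi(j)}p(u_{\pi(j)})$ is constant. The range of $p$ is a bounded open simplex, so comparing ranges gives $|\gamma_j|=|\gamma_{\pi(j)}|$. If the two coefficients are equal, the constant is zero, and the injectivity of $p$ finishes the proof. ∎

### A.3 A general criterion

For given states, labels and $\beta=(\beta_1,\dots,\beta_k)$, consider the linear map

$$\mathcal D_\beta:\ \mathbb R^{kd+1}\to\mathbb R^P,\qquad(\delta_1,\dots,\delta_k,\alpha)\mapsto\sum_i\dot g_i(\delta_i,\alpha\beta_i).$$

Its matrix is $D$ with one extra column.

**Theorem 5.** *Fix an architecture and a batch size $k$. Suppose that for every $Y$ and every nonzero $\beta\in\mathbb Q^{k\nu}$, some choice of weights and states makes $\mathcal D_\beta$ injective. Then, for almost every $\theta$, batches of size $k$ are generically identifiable and $D$ is generically injective. For $L=1$, this holds for almost every $W$ and every $b$.*

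*Proof.* For each of the countably many pairs $(Y,\beta)$, some maximal minor of $\mathcal D_\beta$ is a nonzero polynomial in the weights and states. Fix an admissible $\theta$ for which all these minors remain nonzero polynomials in the states. Require also that the first column of each $W_l$, $l\ge2$, has nonzero entries with distinct absolute values. These conditions exclude a null set, and for $L=1$ they involve only $W$. By Lemma 2, every $\mathcal D_\beta$ is injective at the actual states of almost every $X$.

*Step 1: an analytic competitor.* Fix $Y,Y'$. Consider the pairs $(X,X')$ with equal gradients for which the batches are not reorderings of each other. They form a relatively open subset of a real analytic set. Such a set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, §2).

Suppose its projection to $X$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It thus has an analytic section $X'=X'(X)$ on a connected open set $U$, and

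$$G(X,Y)=G(X'(X),Y')\quad\text{on }U.\tag{A.3}$$

We show that this competitor is a reordering, which is a contradiction.

*Step 2: rational relations.* Let $D'$ be the Jacobian at the competitor. Differentiating (A.3) shows that the column space of $D$ over $K$ is contained in that of $D'$. The first has dimension $kd$, and $D'$ has only $kd$ columns, so the two spaces are equal.

Let $Z,Z'$ list the $k\nu$ preactivations of the two batches. Suppose some entry of $Z$ is not a rational combination of entries of $Z'$ plus a constant. Then a rational-valued linear functional on their joint span modulo constants vanishes on $Z'$ but not on $Z$. Applying Lemma 1 to a basis of this span gives a derivation with

$$\omega_\partial(Z')=0,\qquad \omega_\partial(Z)=\beta\in\mathbb Q^{k\nu}\setminus\{0\}.$$

Apply $\partial$ to (A.3). By (A.2),

$$D\,\partial X+\sum_i\dot g_i(0,\beta_i)=D'\,\partial X'.$$

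The extra column of $\mathcal D_\beta$ thus lies in the column space of $D$, contradicting injectivity.

Since the $k\nu$ entries of $Z$ are independent, we conclude that

$$Z'=MZ+Z_0\tag{A.4}$$

for an invertible rational matrix $M$ and a constant vector $Z_0$.

*Step 3: matching preactivations.* Let $q$ be a common denominator of the entries of $M$. The activations of both batches are rational functions of $e^{Z/q}$, whose entries are algebraically independent by Lemma 2. So any polynomial identity among these activations that holds on $U$ also holds for every $Z\in\mathbb R^{k\nu}$, with $Z'$ defined by (A.4).

The last bias block of (A.3) says that $\sum_i(p(z_i^L)-p(z_i'^L))$ is constant. By Lemma 3, after reordering, $z_i'^L=z_i^L$ for all $i$.

Suppose next that $z_i'^{\,l+1}=z_i^{l+1}$ with $l\ge1$. The first coordinate of the forward recursion gives

$$\sum_a(W_{l+1})_{a1}\big(\sigma(z^l_{i,a})-\sigma(z'^{\,l}_{i,a})\big)=0.$$

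The coefficients have distinct nonzero absolute values, so Lemma 3 with $m=1$ gives $z_i'^{\,l}=z_i^l$. By induction, $Z'=Z$.

*Step 4: matching labels and inputs.* As in Lu et al. (2023), multiply the last gradient block by the parameters $(W_L^\top,b_L)$. This gives $\sum_i z_i^L\otimes r_i^L=\sum_i z_i^L\otimes r_i'^L$, and hence

$$\sum_i z_i^L\otimes(e_{y_i}-e_{y_i'})=0.$$

Independence forces $Y'=Y$.

Finally, $v_i=x_i'-x_i$ lies in $\ker W_1^\top$. It changes no preactivation, so $g(x_i',y_i)-g(x_i,y_i)=\dot g_i(v_i,0)$. Summing gives $Dv=0$, and therefore $v=0$. ∎

### A.4 Proofs of Theorems 1 and 2

We record two observations, valid whenever no row of $W_2,\dots,W_L$ vanishes.

**(O1)** As the state varies, each $r^l$ covers a set with nonempty interior, and each entry of $W_{l+1}r^{l+1}$ is a nonzero polynomial. This follows from (2) by downward induction.

**(O2)** Call a state *regular* if $J(p)$ is invertible and $(1-2t_a^l)r_a^l\ne0$ for every hidden unit. Regular states exist by (O1). At such a state, if all $\dot r^l$ vanish, then (A.1) gives $\dot z=0$. Hence $W_1^\top\delta+\beta^1=0$ and $\beta^l=0$ for $l\ge2$.

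When checking the hypothesis of Theorem 5, we reorder the examples so that $\beta_1\ne0$.

**Identifiability for $k\le m_1$, at any depth $L\ge1$.** Take weights with no zero row, and set every $x_i=0$. Choose the rest of the states so that

- the vectors $r_i^1$ are linearly independent, and
- the bias coordinates of $\sum_i\dot g_i(0,\beta_i)$ are not all zero.

The first condition can be met by (O1). The second can be met by (O2), using a regular state for example 1 and zero states for the others. So both can be met together.

The first weight block of $\mathcal D_\beta(\delta,\alpha)$ is $\sum_i\delta_i\otimes r_i^1$. Thus $\mathcal D_\beta(\delta,\alpha)=0$ forces $\delta=0$, and then $\alpha=0$. Theorem 5 applies.

**Proof of Theorem 2.** Only forging remains. Let $k>m_1$ and $d>m_1$. By (O1) and Lemma 2, generically any $m_1$ of the vectors $r_i^1$ are linearly independent. Each $r_i^1$ then lies in the span of the others, so $\sum_i\gamma_ir_i^1=0$ for some coefficients that are all nonzero.

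Take $0\ne v\in\ker W_1^\top$ and set $x_i'=x_i+\varepsilon\gamma_iv$. No preactivation changes, and the first weight block changes by $\varepsilon v\otimes\sum_i\gamma_ir_i^1=0$. For small $\varepsilon\ne0$, the two batches share no input. ∎

**Proof of Theorem 1.** Put $m=c-1$. Identifiability for $k\le m$ was shown above, so let $k>m$. Set every $x_i=0$, which gives

$$\dot g_i(\delta_i,\alpha\beta_i)=\big(\delta_i\otimes(p_i-e_{y_i}),\ J(p_i)(W^\top\delta_i+\alpha\beta_i)\big).$$

For each of the last $m$ examples, choose $p_i\in\{e_0,\dots,e_m\}$, so that $J(p_i)=0$. For any label $y$, the vectors $e_a-e_y$ span $\mathbb R^m$. A greedy choice therefore makes the $m$ vectors $p_i-e_{y_i}$ a basis. The columns of these examples then form a basis of the weight block, and they contribute nothing to the bias block or to the extra column.

For $i\le k-m$, we will choose disjoint sets $I_i\subset\{1,\dots,m\}$. Let $p_i$ be positive on $I_i$ and zero elsewhere, with sum below $1$. Then $J(p_i)$ is supported on $I_i\times I_i$ and is positive definite there.

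*Case $k<\tau$.* Here $(k-m)d+1\le m$. Choose $|I_1|=d+1$, with $I_1$ containing an index $a$ for which $\beta_{1,a}\ne0$. Let the other sets have size $d$. Make column $a$ of $W$ zero, and let the remaining columns in each $I_i$ be a basis of $\mathbb R^d$.

If $\mathcal D_\beta(\delta,\alpha)=0$, the bias block shows that $W^\top\delta_i+\alpha\beta_i$ vanishes on $I_i$ for each $i\le k-m$. Coordinate $a$ gives $\alpha=0$, and then these $\delta_i$ vanish. The weight block forces the remaining $\delta_i$ to vanish. Theorem 5 proves part 1.

*Case $k\ge\tau$.* Let the sets $I_i$ partition $\{1,\dots,m\}$ into possibly empty sets of size at most $d$. Make the columns of $W$ within each set linearly independent. Then $D$ is onto.

Together with Lemma 2, these cases show that for almost every $W$, every $b$ and every batch size, generically

$$\operatorname{rank}D=\min\{kd,P\}.\tag{A.5}$$

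The inverse and implicit function theorems give part 3 and the dimension in part 2.

Finally, let $k>\tau$. Applying (A.5) to the batch without example $i$ shows that the subspace of $\ker D$ with $\delta_i=0$ has dimension $\max\{(k-1)d-P,0\}$. This is less than $kd-P$. Some kernel vector therefore has every $\delta_i\ne0$. A curve of solutions with this tangent moves every input, which proves full forgeability. ∎

### A.5 Proof of Theorem 3

We need a packing lemma. Write $\mathbb R^A$ for the vectors supported on an index set $A$.

**Lemma 4.** *Let $S_0$ be a subspace of codimension $q\ge d\ell$ in a space of all matrices of a given size with $\ell$ columns. There are $\lfloor q/d\rfloor$ subspaces $\mathbb R^{A_j}\otimes u_j$, with $|A_j|=d$ and $u_j\ne0$, whose sum with $S_0$ is direct.*

*Proof.* Let $S_a$ consist of the $a$-th rows of those matrices in $S_0$ whose earlier rows vanish. The codimensions $q_a$ of these spaces sum to $q$, and $q_a\le\ell\le\lfloor q/d\rfloor$.

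List each index $a$ consecutively $q_a$ times. Deal the first $d\lfloor q/d\rfloor$ entries cyclically into the sets $A_j$. Each set receives $d$ distinct indices, and $a$ belongs to at most $q_a$ sets. For generic $u_j$, the vectors $\{u_j:a\in A_j\}$ are linearly independent modulo $S_a$, for every $a$.

Suppose $\sum_jv_j\otimes u_j\in S_0$, with $v_j\in\mathbb R^{A_j}$ not all zero. The first row in which some $v_j$ is nonzero contradicts this independence. ∎

If $k>\tau$, the Jacobian $D$ has a nontrivial kernel, and its rank is locally constant on an open set of full measure. The constant rank theorem gives forgeability. It remains to verify the hypothesis of Theorem 5. We may increase $k$ by adding examples with arbitrary labels and $\beta_i=0$, since injectivity passes back to the smaller batch.

*Step 1: the weights.* For $2\le l\le L-1$, set $(W_l)_{ab}=0$ whenever $a>d$ and $b>1$. Choose the other parameters so that:

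- $\theta$ is admissible, and no weight matrix has a zero row;
- every $d\times d$ submatrix of the first $d$ rows of $W_1,\dots,W_{L-1}$ is invertible;
- the range of $W_1^\top$ contains no nonzero rational vector.

Almost every choice works, by Lemma 2 and because $w>d$. Give example 1 a regular state. By (O2), the map $(\delta,\alpha)\mapsto\dot g_1(\delta,\alpha\beta_1)$ is injective even when only its bias coordinates are kept.

*Step 2: tiles.* Let $2\le l\le L-1$, let $A\subset\{d+1,\dots,w\}$ have size $d$, and let $u\in\mathbb R^w$ be nonzero with $u_1=0$. Call the subspace $\mathbb R^A\otimes u$ of the $l$-th weight block a *tile*. We claim that an example with any label has a state whose $d$ columns in $D$ span this tile.

Set $t=1/2$ on $A$ in layer $l-1$, and on $\{1,\dots,d\}$ in each earlier hidden layer. Set the other activations of these layers to zero. By the choice of weights, $\delta\mapsto\dot t^{l-1}$ is an isomorphism onto $\mathbb R^A$.

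Above layer $l$, use (O1) to make every entry of $W_{l+1}r^{l+1}$ nonzero. Since $t(1-t)$ takes all values near zero, we can choose $t^l$, with $t_1^l=0$, so that $r^l$ is a nonzero multiple of $u$.

The units in $A$ feed only unit 1 of layer $l$, where $s_1^l=r_1^l=0$. It follows from (2) and (A.1) that $r^{l-1}=0$, $\dot t^l=0$, and all $\dot r^j=0$. The only surviving term of $\dot g(\delta,0)$ is $\dot t^{l-1}\otimes r^l$, which proves the claim.

Now replace $p$ by $e_y+\varepsilon(p-e_y)$. For $\varepsilon\ne0$ the tile is unchanged, while $\dot g(0,\beta_i)=O(\varepsilon)$ because $J(e_y)=0$. This yields the following rule.

**(T)** If $\mathcal D_\beta$ is injective for the examples chosen so far, with range $S$, we can append any tiles whose sum with $S$ is direct, one example per tile, and retain injectivity.

*Step 3: a first packing.* Put $N=(\lfloor w/d\rfloor-1)(w-1)$. In each block $2\le l\le L-1$, choose $\lfloor w/d\rfloor-1$ disjoint sets $A$, and let $u$ range over $e_2,\dots,e_w$. These $N$ tiles have a direct sum $E_l$ of dimension $dN$. It consists of all matrices supported on the chosen rows and the last $w-1$ columns.

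Tiles have zero bias coordinates. By (T), we can therefore append any subset of these $(L-2)N$ tiles to example 1. This proves the claim for $w\ge2d$.

*Step 4: single examples span all directions.* We claim that, for each label, the vectors $\dot g(\delta,0)$ span $\mathbb R^P$ as $\delta$ and the state vary. Suppose $(\Lambda_l,\lambda_l)_l$ annihilates them all. Then

$$\sum_l\big((t^{l-1})^\top\Lambda_lr^l+\lambda_l\cdot r^l\big)$$

is a constant function of $x$. By Lemma 2, it is a constant polynomial in the state.

Assume that the coefficients of all layers below $l$ vanish. Then $t^{l-1}$ occurs only in the term containing $\Lambda_l$, so $\Lambda_l=0$ by (O1). If $l<L$, the coefficient of $(t_a^l)^2$ is $-\lambda_{l,a}(W_{l+1}r^{l+1})_a$, so $\lambda_l=0$. If $l=L$, the constancy of $\lambda_L\cdot p$ gives $\lambda_L=0$. Induction proves the claim.

*Step 5: completing the packing.* Assume now that $w\ge4d(dL+c)$. Let $n_0=P-(L-2)dN\ge1$, and put $H=3dL+2c$. Since $dN\ge(w-2d+1)(w-1)$,

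$$n_0\le(d+1)w+(L-2)(2d+1)w+(w+1)(c-1)\le(H-1)w.$$

The width assumption gives $N\ge(H+1)(w-1)\ge Hw\ge n_0+w$.

Consider the first $k_1=1+(L-3)N+n_0$ examples, and let $S$ be the range of their map $\mathcal D_\beta$. We impose two conditions on their states.

- *$\mathcal D_\beta$ is injective.* This is possible by Step 3, because $n_0\le N$.
- *$S+E_2=\mathbb R^P$.* To achieve this, use $(L-3)N$ examples to span $E_3,\dots,E_{L-1}$. Together with $E_2$, this leaves codimension $n_0$. By Step 4, each of $n_0$ further examples can lower the codimension while it is positive.

Each condition is the nonvanishing of a minor, so both can be met together. The codimension of $S\cap E_2$ in $E_2$ is then

$$q=P-k_1d-1=d(N-n_0-1)+(n_0-1)\ge d(w-1).$$

Lemma 4 and (T) append $\lfloor q/d\rfloor$ more examples. The total is $\lfloor(P-1)/d\rfloor$, the largest integer below $\tau$. Theorem 5 completes the proof. ∎

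### A.6 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Put $m=c-1$ and $\Xi=(x_1,\dots,x_n)$. Let $D_i$ be the Jacobian of $g(x_i,y_i)$ in $x_i$, evaluated at the trained parameter $\theta(\Xi)$. The Hessian $\mathcal H$ of the training objective is positive definite. So $\theta(\Xi)$ is analytic, with derivative

$$-\mathcal H^{-1}[D_1,\dots,D_n].\tag{A.6}$$

Let $B$ contain one known example from each of the classes $1,\dots,m$. At $\Xi=0$ we have $W=0$, and $\mathcal H$ is block diagonal in $(W,b)$. Moreover, $D_i\delta=(\delta\otimes(p-e_{y_i}),0)$ for a common $p$. The vectors $p-e_1,\dots,p-e_m$ are linearly independent, because $\sum_{a\ge1}p_a<1$.

Consequently, the columns belonging to $B$ have rank $dm$, and $\Xi\mapsto W$ is a submersion. Both statements hold at $\Xi=0$, and hence almost everywhere. In particular, for almost every $\Xi$, the trained $W$ avoids the exceptional set of Theorem 1.

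Next, fix an unknown example. Starting from $B$, add $m$ further known examples with its label, one at a time, and then add the unknown example. Since $P-dm=m$, one of these $m+1$ additions does not increase the generic rank of the columns. The trained model is invariant under exchanging inputs with equal labels, so we may place the unknown example at that position. Its columns therefore lie in the span of the known examples' columns, for almost every $\Xi$.

Work in the open set of full measure where all these ranks take their generic values. By (A.6), each level set of $\theta(\cdot)$ is locally a manifold with tangent space $\ker[D_1,\dots,D_n]$. By the preceding paragraph, this kernel projects onto the coordinates of the unknown inputs. The projection from the level set to those inputs is therefore a submersion, and it pulls null sets back to null sets.

On each level set with nonexceptional $W$, the conclusions of Theorem 1 thus hold almost everywhere, as do the rank formulas (A.5) for the unknown batch and its sub-batches. The sets where identifiability or these rank formulas fail are $\sigma$-compact in $(\theta,X)$, hence measurable. Fubini's theorem in constant-rank coordinates gives the same conclusions for almost every $\Xi$. Equation (3) finishes the proof. ∎

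**Proof of Corollary 1.** The batch is generically identifiable and $D$ is generically injective. Near each reordering of the true batch, injectivity of $D$ bounds the input error by a constant times $\|G(X',Y')-G(X,Y)\|$. Outside these neighborhoods, identifiability and compactness bound this gradient difference away from zero, while the error is bounded above. A linear bound therefore holds for all candidates. Finally, every global minimizer of (4) satisfies $\|G(X',Y')-G(X,Y)\|\le2\varepsilon$. ∎
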